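\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\St}{\mathbb S}

\title{\Large\bf Locating Many Transfer Points with a Trip Covering Criterion: A Treewidth Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trips in the plane may use an embedded high-speed network, which they enter and leave at transfer points. A trip is covered if its mixed travel time does not exceed its acceptance level. We study the location of any number of transfer points, with the levels respected exactly. Let $n$ be the number of trips plus the number of edges. Given a tree decomposition of width $w$ and exact comparison of travel times, a randomized polynomial algorithm covers all trips with $O(\sqrt w\log^3 n)$ times the minimum number of points. The factor $\sqrt w$ is best possible for the linear relaxation used. In contrast, unless NP has randomized quasi-polynomial algorithms, no ratio $2^{\log^{1-\varepsilon}n}$ is attainable in general, even on rectilinear networks without crossings and with speed factor $1/2$. Under this assumption, a minor-closed class of networks therefore admits a polylogarithmic ratio if and only if its treewidth is bounded. The same dichotomy holds for maximizing the demand covered by $p$ points, when the optimum covers a constant share of the demand.
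\end{abstract}

\noindent{\bf Keywords}: Location; Network; Trip Covering; Mixed Distances; Treewidth; Approximation

\section{Introduction}

The trip covering problem with mixed distances has been solved in stages. K\"orner et al.~\cite{Kor} located two transfer points on a segment and on a tree, where the network distance is convex. L\'opez-de-los-Mozos, Mesa and Sch\"obel~\cite{LMS13,LMS17} showed that two points can still be located in polynomial time when cycles destroy this convexity. For more points, geometric branch and bound has been proposed~\cite{Kor,LMS13}. In this paper the number of points is part of the input, and we ask on which networks provably good solutions can be computed. It turns out that the step from trees to general networks, which is harmless for two points, is now decisive.

Station location has two classical objectives: attracting as many passengers as possible~\cite{Vu}, and serving all the demand with few stations~\cite{Ha,Sch}. We treat both. For the second one, the table lists our approximation ratios. Here $n$ counts trips and edges, $V$ is the vertex set, $c>0$ is a constant and $\varepsilon\in(0,1)$ is arbitrary.

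\begin{center}
\begin{tabular}{lll}
Network & Ratio attained & Ratio excluded\\ \hline
segment & $4$ & \\
tree & $O(\log^3 n)$ & $c\log n$\\
given decomposition of width $w$ & $O(\sqrt w\log^3 n)$ & \\
any plane network & $O(|V|^{1/4}\log^3 n)$ & $2^{\log^{1-\varepsilon}n}$
\end{tabular}
\end{center}

The algorithms compare travel times exactly, and all but the first are randomized. The lower bounds are proved for speed factor $1/2$. The first assumes $\mathrm P\ne\mathrm{NP}$, and the second that NP has no randomized quasi-polynomial algorithms. The factors $\sqrt w$ and $|V|^{1/4}$ match the integrality gap of our relaxation up to logarithms. The main consequence is Corollary~\ref{dich}, which identifies the minor-closed classes that admit a polylogarithmic ratio. It also applies to the first objective when the optimum captures a constant share of the demand.

To our knowledge, the guarantees previously available for exact acceptance levels ignore the structure of the network. With finitely many sites and $N$ trips, covering all trips is a case of set cover with pairs, for which Hassin and Segev~\cite{HS} obtain the ratio $O(\sqrt{N\log N})$. Its maximization version is studied in~\cite{DOS}. For the related multiple allocation hub covering problem with a bound on total path length, Jaehn and Jost~\cite{JJ} give a logarithmic lower bound and a ratio quadratic in the number of terminals.

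Set cover with pairs contains the Min-Rep problem, whose almost polynomial hardness is known~\cite{Kz}. That hardness does not transfer directly to a plane network, because two routes that cross can exchange their tails. We therefore prove that Min-Rep remains hard when all its constraints preserve a linear order of the labels, and then realize such constraints by mixed distances. Borrowed techniques are credited where they are used.

Section 2 formulates the problems, and Section 3 collects the known results that we need. Section 4 develops the algorithms, and Section 5 proves the lower bounds and the dichotomy. Section 6 contains conclusions and open questions.

\section{The problem}

We use the model of~\cite{LMS13}. Let $\cN=(V,E)$ be a connected network embedded in the plane, with straight edges and no crossings. We also write $\cN$ for the set of points on its edges. Let $d$ be the shortest path distance on $\cN$, let $\|\cdot\|$ be the Euclidean norm, and let $\alpha\in(0,1)$ be the speed factor.

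The origin-destination pairs of positive weight are called \emph{trips} and are numbered $k=1,\dots,N$. Trip $k$ has an origin $A_k$, a destination $B_k$, a weight $t_k$ and an acceptance level $d_k<\|A_k-B_k\|$. We normalize $\sum_k t_k=1$ and put $n=N+|E|$. The travel time through $X,Y\in\cN$ is
\[ h_k(X,Y)=\|A_k-X\|+\alpha\,d(X,Y)+\|Y-B_k\|. \]

\begin{definition}
The pair $(X,Y)$ is \emph{acceptable} for trip $k$ if $h_k(X,Y)\le d_k$. A set $S\subseteq\cN$ \emph{covers} the trip if $S\times S$ contains an acceptable pair. The total weight of the trips covered by $S$ is denoted by $F(S)$.
\end{definition}

By the triangle inequality, no pair $(X,X)$ is acceptable. We assume that every trip has an acceptable pair. Trips that have none can be detected by Lemma~\ref{disc} and discarded. For a given $p\ge2$, the maximum covering problem is
\begin{equation}\label{max}
\beta=\max\{F(S): S\subseteq\cN,\ |S|\le p\},
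\end{equation}
which is the problem of~\cite{LMS13} when $p=2$. The full covering problem is
\begin{equation}\label{min}
p^*=\min\{|S|: S\subseteq\cN,\ F(S)=1\}.
\end{equation}

All data are rational. Algorithms work in the bit model, with one convention: a travel time through two candidate points of Section 4.1, which is a sum of square roots, can be compared exactly with an acceptance level. On \emph{rectilinear} networks, whose edges are horizontal or vertical, these times have bounded algebraic degree and the convention is unnecessary. All our lower bounds use such networks.

\section{Previous results on separators and games}

Trees have treewidth $1$. A planar graph has a tree decomposition of width $O(\sqrt{|V|})$, computable in polynomial time~\cite{LT}. Subdividing edges turns a decomposition of width $w$ into one of width at most $\max\{w,2\}$.

\begin{lemma}[\cite{RS2}]\label{sep}
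Given a tree decomposition of width $w$ of a graph $G$ and a vertex set $R$, one can find in polynomial time a set $Z\subseteq R$ with $|Z|\le w+1$ such that every component of $G[R\setminus Z]$ has at most $|R|/2$ vertices.
\end{lemma}

The rest of this section is needed only in Section 5.

\begin{definition}
A \emph{game} consists of finite sets of left and right vertices, finite sets of left and right labels, and a rational probability distribution on \emph{constraints} $(u,v,f)$. Here $u$ is a left vertex, $v$ is a right vertex, and $f$ maps left labels to right labels. A labelling $a$ satisfies the constraint if $f(a(u))=a(v)$. The \emph{value} of the game is the largest probability with which a labelling satisfies a random constraint. The game is \emph{unique} if every $f$ is a bijection. It is a \emph{shift game} if the labels are $\Z_q$ and every $f$ has the form $a\mapsto a+s$.
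\end{definition}

The following is a consequence of the 2-to-2 Games Theorem.

\begin{theorem}[\cite{KMS}; see also~\cite{BK}]\label{kms}
For every $\eta>0$ there is $K$ such that it is NP-hard to distinguish unique games with $K$ labels of value at least $1/3$ from those of value at most $\eta$.
\end{theorem}

In the $r$-th \emph{power} of a game, vertices and labels are $r$-tuples. A constraint consists of $r$ independent constraints acting coordinatewise.

\begin{theorem}[{\cite[Corollary 1.3]{DS}}]\label{ds}
If a game has value at most $\sigma$, its $r$-th power has value at most $(4\sigma)^{r/4}$.
\end{theorem}

Let $x\in\Z_q^K$ be uniform, and obtain $y$ from $x$ by resampling each coordinate independently with probability $1/2$. The symmetric form $\St(g,g')=\E[g(x)g'(y)]$ is positive semidefinite. The \emph{degree-$\kappa$ influence} of coordinate $a$ on $g:\Z_q^K\to[0,1]$ is $\sum|\hat g(\chi)|^2$, where $\chi\in\Z_q^K$ ranges over the vectors with $\chi_a\ne0$ and at most $\kappa$ nonzero entries. Each influence is convex in $g$ and at most $1$, and the $K$ influences sum to at most $\kappa$.

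The next statement is the Majority Is Stablest theorem, combined with the standard bound $\mu^{4/3}$ on the Gaussian stability of a set of measure $\mu$ at correlation $1/2$.

\begin{theorem}[\cite{MOO}]\label{moo}
For every $q\ge2$ there are $\kappa$ and $\tau>0$, independent of $K$, with the following property. If $g:\Z_q^K\to[0,1]$ has mean $1/q$ and $\St(g,g)>2q^{-4/3}$, then some coordinate has degree-$\kappa$ influence at least $\tau$ on $g$.
\end{theorem}

\section{Solving the problem on a network}

In this section a tree decomposition of $\cN$ of width $w\ge1$ is given. We first discretize the network and divide it into regions. We then cover a trip inside one region, and finally combine the regions.

\subsection{Decomposing the problem}

Parametrize each edge by arc length, as $X(s)$. For every origin or destination $P$, choose on the edge a minimizer of each of the two convex functions $\|P-X(s)\|\pm\alpha s$. Let $\Omega$ consist of these points and the vertices, so that $|\Omega|\le|V|+4N|E|$. Let $G$ be the graph obtained by subdividing $\cN$ at $\Omega$.

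\begin{lemma}\label{disc}
For every finite $S\subseteq\cN$ there is $S'\subseteq\Omega$, with $|S'|\le2|S|$, which covers every trip covered by $S$.
\end{lemma}

\begin{proof}
Replace each point of $S\setminus\Omega$ by the two ends of the edge of $G$ that contains it. Let $(X,Y)\in S\times S$ be acceptable for $k$, with $X=X(s_0)\notin\Omega$. Orient the edge so that a shortest path from $X$ to $Y$ starts in the direction of increasing $s$. By the choice of $\Omega$, the function $\|A_k-X(s)\|-\alpha s$ is monotone on this edge of $G$. Move $X$ in a direction in which this function does not increase.

As long as the moving point has not passed $Y$, we have $d(X(s),Y)\le d(X,Y)-(s-s_0)$, so the pair stays acceptable. The point cannot reach $Y$, since $(Y,Y)$ is not acceptable. Hence it reaches an end of the edge. The same argument, with $B_k$ in place of $A_k$, then moves $Y$.
\end{proof}

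We use the path relaxation familiar from hub location~\cite{Ca}. It has a variable $\mu_X\ge0$ for each $X\in\Omega$, and a \emph{mass} $\pi_k(X,Y)\ge0$ for each pair in $\Omega^2$ that is acceptable for $k$:
\begin{equation}\label{lp}
\begin{array}{lll}
\min & |\mu|:=\sum_X\mu_X\\[1ex]
\text{s.t.} & \sum_{X,Y}\pi_k(X,Y)=1 & \text{for all }k,\\[1ex]
&\sum_Y\pi_k(X,Y)\le\mu_X,\quad \sum_Y\pi_k(Y,X)\le\mu_X & \text{for all }k,X.
\end{array}
\end{equation}
By Lemma~\ref{disc}, its optimal value is at most $2p^*$.

Next we define \emph{regions} by recursive separation, as in distance labelling~\cite{GPPR}. The first region is $\Omega$. For each region $R$, Lemma~\ref{sep} gives a set $Z_R$ of at most $w+2$ \emph{gates}, and the components of $G[R\setminus Z_R]$ are new regions. The sets $Z_R$ are nonempty and disjoint, so there are at most $|\Omega|$ regions. Each point lies in at most $\ell=1+\lceil\log_2|\Omega|\rceil$ of them.

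For each pair $(X,Y)\in\Omega^2$ fix a shortest path, and let $R$ be the smallest region that contains it. The path passes through some $z\in Z_R$, for otherwise it would lie in a smaller region. We \emph{assign} the pair to $R$ and to one such gate $z$.

\subsection{The restricted problem: one trip in one region}

Fix a feasible solution $(\mu,\pi)$ of~\eqref{lp}. A \emph{sample of $R$ at rate $\lambda$} contains each $X\in R$ independently with probability $\min\{1,\lambda\mu_X\}$. Put $\omega=\lceil\sqrt{w+2}\,\rceil$.

\begin{lemma}\label{region}
Let $m$ be the total $\pi_k$-mass of the pairs assigned to $R$. If $\lambda m\ge8\omega$, a sample of $R$ at rate $\lambda$ covers trip $k$ with probability at least $1/3$.
\end{lemma}

\begin{proof}
Fix a gate $z\in Z_R$, let $m_z$ be the mass assigned to it, and put
\[ \varphi(X)=\|A_k-X\|+\alpha\,d(X,z),\qquad \psi(Y)=\alpha\,d(z,Y)+\|Y-B_k\|. \]
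Then $h_k(X,Y)\le\varphi(X)+\psi(Y)$ for all pairs, with equality for those assigned to $z$. Choose a median $\tau$, so that the pairs assigned to $z$ with $\varphi(X)\le\tau$ have mass at least $m_z/2$, and so do those with $\varphi(X)\ge\tau$. The latter satisfy $\psi(Y)\le d_k-\tau$.

Let $\xi_z(X)$ be the mass of the pairs of the first kind that start at $X$. Let $\zeta_z(Y)$ be the mass of the pairs of the second kind that end at $Y$. Both $\xi_z$ and $\zeta_z$ have total at least $m_z/2$. Moreover, \emph{every} pair with $\xi_z(X)>0$ and $\zeta_z(Y)>0$ is acceptable. The constraints of~\eqref{lp} give $\sum_z(\xi_z(X)+\zeta_z(X))\le2\mu_X$.

Independently for all $z$ and $X$, give $X$ an entry mark for $z$ with probability $1-e^{-\lambda\xi_z(X)/2}$, and an exit mark for $z$ with probability $1-e^{-\lambda\zeta_z(X)/2}$. A point $X$ receives some mark with probability at most $1-e^{-\lambda\mu_X}\le\min\{1,\lambda\mu_X\}$. It therefore suffices to prove the claim for the set of marked points.

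The trip is covered if some gate has marks of both kinds. These events are independent for different gates, and have probability at least $(1-e^{-s_z})^2$, where $s_z=\lambda m_z/4$. If some $s_z\ge1$, this exceeds $1/3$. Otherwise $1-e^{-s_z}\ge s_z/2$ for all $z$. Since $\sum_z s_z\ge2\omega$ and there are at most $\omega^2$ gates, the Cauchy--Schwarz inequality gives $\sum_z s_z^2/4\ge1$. So all gates fail with probability at most $e^{-1}$.
\end{proof}

\subsection{Combining the regions}

The mass of a trip may be spread thinly over many regions. For this reason each region is occasionally sampled at a high rate. This is related to the grouping of fractional values by scale in~\cite{CEGS}; square root losses in rounding pairs also occur in~\cite{CHK}. Let
\[ \rho=32\,\omega\,\ell(\ell+1)\lceil12\ln(4N)\rceil=O(\sqrt w\log^3n). \]

\noindent Rounding algorithm for a feasible solution of~\eqref{lp}
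\begin{enumerate}
\item Set $S:=\emptyset$.
\item Perform $\lceil12\ln(4N)\rceil$ independent rounds. In each round, independently for each region $R$ and each $j\in\{0,\dots,\ell\}$, with probability $2^{-j}$ add to $S$ a sample of $R$ at rate $8\omega2^j$.
\item If $S$ covers all trips and $|S|\le\rho|\mu|$, return $S$. Otherwise go to Step 1.
\end{enumerate}

\begin{lemma}\label{round}
Step 3 succeeds with probability at least $1/2$.
\end{lemma}

\begin{proof}
One round selects $X$ with probability at most $8\omega\ell(\ell+1)\mu_X$. Thus $\E|S|\le\rho|\mu|/4$, and the size test fails with probability at most $1/4$.

Fix a trip, and let $m_R$ be its mass in region $R$. Since $2^\ell\ge2|\Omega|$, the regions with $m_R\ge2^{-\ell}$ carry total mass at least $1/2$. For such a region take $j=\lceil\log_2(1/m_R)\rceil\le\ell$. Then $2^jm_R\ge1$ and $2^{-j}\ge m_R/2$. By Lemma~\ref{region}, the region covers the trip in a given round with probability at least $m_R/6$.

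Regions are treated independently, so one round misses the trip with probability at most $e^{-1/12}$. All rounds miss it with probability at most $1/(4N)$. A union bound completes the proof.
\end{proof}

\begin{theorem}\label{alg}
Given a tree decomposition of $\cN$ of width $w$, each of the following can be found in expected polynomial time, where $\rho=O(\sqrt w\log^3n)$.
\begin{enumerate}
\item A set of at most $2\rho p^*$ points covering all trips.
\item For a given $\varepsilon\in(0,1)$, a set $S$ with $|S|\le2\rho p/(\varepsilon\beta)$ and $F(S)\ge(1-\varepsilon)\beta$.
\item A random set $S$ with $|S|\le p$ and $\E F(S)\ge\beta^3/(64\rho^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For statement 1, round an optimal solution of~\eqref{lp}.

For statement 2, replace the right-hand side $1$ in~\eqref{lp} by a variable $z_k\in[0,1]$, impose $|\mu|\le2p$, and maximize $\sum_kt_kz_k$. The optimum $\beta'$ is at least $\beta$ by Lemma~\ref{disc}. Trips with $z_k<\varepsilon\beta'$ contribute at most $\varepsilon\beta'$ to the objective, so the other trips weigh at least $(1-\varepsilon)\beta'$. For those trips, $\mu/(\varepsilon\beta')$ and $\pi_k/z_k$ form a feasible solution of~\eqref{lp}. Round it.

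For statement 3, apply statement 2 with $\varepsilon=1/2$. If $|S|>p$, keep a uniformly random subset of $p$ points. Each pair survives with probability at least $\frac12(p/|S|)^2\ge\beta^2/(32\rho^2)$.
\end{proof}

\begin{remark}
Statement 1 extends to the conditional problem, in which some transfer points already exist. Add them to $\Omega$, and omit them from $|\mu|$ and $|S|$. The proofs do not change.
\end{remark}

\subsection{The convex case: a segment}

On a segment, convexity removes the logarithms. The rounding follows that used for rectangle stabbing in~\cite{GIK}.

\begin{proposition}
If $\cN$ is a segment, at most $4p^*$ points covering all trips can be found in deterministic polynomial time.
\end{proposition}

\begin{proof}
Solve~\eqref{lp} and scan $\Omega$ along the segment. Select each point at which the running sum of $\mu$ reaches or passes a new positive multiple of $1/2$. This selects at most $2|\mu|\le4p^*$ points, including one in every interval of $\mu$-mass at least $1/2$.

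Fix a trip $k$. An acceptable pair has $\|A_k-X\|+\|Y-B_k\|<\|A_k-B_k\|$. Projecting on the direction of $B_k-A_k$ gives $\langle Y-X,B_k-A_k\rangle>0$. We may thus orient the segment so that the coordinates of every acceptable pair satisfy $x<y$.

Put $\varphi(x)=\|A_k-X\|-\alpha x$ and $\psi(y)=\|Y-B_k\|+\alpha y$. The convex set $\{\varphi(x)+\psi(y)\le d_k\}$ contains the acceptable pairs and misses the diagonal. Hence it lies in $\{x<y\}$ and consists exactly of the acceptable pairs. For a median $\tau$ of $\varphi$ under $\pi_k$, the intervals $\{\varphi\le\tau\}$ and $\{\psi\le d_k-\tau\}$ both have $\mu$-mass at least $1/2$. Each contains a selected point, and these two points cover the trip.
\end{proof}

\section{Complexity of the problem}

Throughout this section $\alpha=1/2$, and weights are equal unless they are specified. We \emph{lengthen} a horizontal or vertical piece of an edge by inserting rectangular bumps in it. A bump of height $h$ adds length $2h$ and four vertices.

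\subsection{Trees}

\begin{proposition}
For some $c>0$, it is NP-hard to approximate~\eqref{min} within $c\log n$ on rectilinear trees.
\end{proposition}

\begin{proof}
Take a set cover instance $U_1,\dots,U_m\subseteq\{1,\dots,g\}$ with optimum $\kappa$. Track $s$ is the horizontal segment at height $s/m$ between the abscissae $-200g$ and $200g$. A vertical segment joins the left ends of the tracks. For each element $v$, lengthen track $s$ by $5$, using bumps of height $1/(2m)$. Do this over $[50v+20,50v+21]$ if $v\in U_s$, and over $[50v-21,50v-20]$ otherwise.

For $1\le i,v\le g$, create a trip from $O_i=(-50i,0)$ to $D_v=(50v,0)$ with level
\[ d_{iv}=25(i+v)+\tfrac52(v-1)+2<\|O_i-D_v\|. \]
Let $X^0$ and $Y^0$ be the points of track $s$ above $O_i$ and $D_v$. Then $\frac12d(X^0,Y^0)$ equals $d_{iv}-2$ if $v\in U_s$, and $d_{iv}+\frac12$ otherwise. In the first case $(X^0,Y^0)$ is acceptable. Therefore $p^*\le g\kappa+g$.

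Conversely, let $(X,Y)$ be acceptable. A route that touches the vertical segment takes time at least $175g>d_{iv}$, so $X$ and $Y$ lie on one track $s$. Let $a$ and $b$ be their horizontal distances from $X^0$ and $Y^0$. On either side of $X^0$ or $Y^0$, the $j$-th lengthened piece is at horizontal distance at least $10j$. Hence $d(X,X^0)\le3a/2$ and $d(Y,Y^0)\le3b/2$, and the travel time is at least $\frac12d(X^0,Y^0)+\frac14(a+b)$. This forces $v\in U_s$ and $a\le8$.

So for each $i$, the points of a feasible set $S$ within horizontal distance $8$ of $O_i$ lie on tracks that form a set cover. One of these $g$ covers has size at most $|S|/g$. A ratio $\gamma$ for~\eqref{min} thus gives a ratio $2\gamma$ for set cover. The latter is NP-hard to approximate within some constant times the logarithm of the instance size~\cite[Corollary 1.5]{DS}, and $n$ is polynomial in $g+m$.
\end{proof}

\subsection{Monge matrices as mixed distances}

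Let $I,J$ be finite sets of integers. A matrix $M:I\times J\to\Z$ is \emph{Monge} if
\[ M(i,j)+M(i',j')-M(i,j')-M(i',j)\le0\qquad\text{for all } i<i',\ j<j'. \]
It is known that such matrices can be represented by distances in weighted planar graphs~\cite{CO}. We need an actual drawing, in which the Euclidean legs of a trip add a prescribed linear function to $M$.

\begin{lemma}\label{monge}
Let $D\ge2$, let $I,J\subseteq\{1,\dots,D\}$ be nonempty, and let $M$ be Monge with $|M|\le D^2$. For $k=1,\dots,N$, let $\lambda_k,\nu_k,\theta_k$ be integers with $|\lambda_k|,|\nu_k|\le D$ and $|\theta_k|\le D^2$. In time polynomial in $D$ and $N$ one can construct $N$ trips and a rectilinear network with $O(D^2)$ vertices and leaves $X_i$ $(i\in I)$, $Y_j$ $(j\in J)$, such that:
\begin{enumerate}
\item The pair $(X_i,Y_j)$ is acceptable for $k$ if and only if $M(i,j)-\lambda_ki-\nu_kj\le\theta_k$.
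\item There is an explicit map $X\mapsto\widehat X$ from $\cN$ to the leaves, independent of $k$, which sends every pair acceptable for $k$ to a pair $(X_i,Y_j)$ acceptable for $k$.
\end{enumerate}
The graph is a subdivided $|I|\times|J|$ grid with pendant paths.
\end{lemma}

\begin{proof}
Put $H=100D^3$ and $W=100H$. Row $i$ runs from $X_i=(-W,i)$ to $(\max J,i)$. Column $j$ runs from $Y_j=(j,-W)$ to $(j,\max I)$. All intersections are vertices. Every bump below has height at most $1/4$, so it creates no crossing.

Between consecutive columns $j<j'$, lengthen row $i$ by
\[ \frac{M(i,j')-M(i,j)+2D^2}{H}\in\Big[0,\frac1{25D}\Big]. \]
By the Monge property, this amount is nonincreasing in $i$. Before lengthening, the paths from $X_i$ to $Y_j$ that move only right and down have length $2W+i+j$, and all other paths are longer by at least $2$. The path along row $i$ and column $j$ gains less than $1$. So a shortest path still follows the grid right and down. It crosses each gap to the left of column $j$ once, on a row of index at most $i$, and row $i$ is the cheapest of these. Consequently
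\[ d(X_i,Y_j)=2W+M(i,j)/H+a_i+b_j, \]
where $a_i=i-M(i,\min J)/H$ and $b_j=j+2D^2|\{j'\in J:j'<j\}|/H$ lie in $[0,2D]$.

Now lengthen row $i$ by $3D-a_i-i^2/H$ between the abscissae $-W/2$ and $0$. Likewise, lengthen column $j$ by $3D-b_j-j^2/H$ between the ordinates $-W/2$ and $0$. These amounts lie in $[0,3D]$, so each needs at most $6D$ bumps. In the final network,
\[ d(X_i,Y_j)=2W+6D+\frac{M(i,j)-i^2-j^2}{H}. \]
Define $A_k=(-W-H,\lambda_k/2)$, $B_k=(\nu_k/2,-W-H)$ and
\[ d_k=W+2H+3D+\frac{\theta_k+\lambda_k^2/4+\nu_k^2/4}{2H}. \]
Then $0<d_k\le W+3H<\sqrt2\,W\le\|A_k-B_k\|$, as the model requires.

For every $s$ we have $0\le H+s^2/(2H)-\sqrt{H^2+s^2}\le s^4/(8H^3)$. Apply this with $s=i-\lambda_k/2$ and $s=j-\nu_k/2$ to obtain
\[ h_k(X_i,Y_j)-d_k=\frac{M(i,j)-\lambda_ki-\nu_kj-\theta_k}{2H}-\eta,\qquad 0\le\eta\le\frac{4D^4}{H^3}<\frac1{2H}. \]
The numerator is an integer, so statement 1 follows.

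For statement 2, let $(X,Y)$ be acceptable and put $e=\|A_k-X\|_1+\|Y-B_k\|_1$. The network is rectilinear, so $d(X,Y)\ge\|X-Y\|_1\ge2W-e$. Hence
\[ W+3H\ge h_k(X,Y)\ge e/\sqrt2+W-e/2\ge W+e/5. \]
Thus $e\le15H$. It follows that $X$ lies on the straight part of a row to the left of abscissa $-W/2$, and $Y$ on the straight part of a column below ordinate $-W/2$. Map each such part to its leaf, and all other points to a fixed leaf.

As $X$ moves towards its leaf, $\alpha\,d(X,Y)$ increases at rate $1/2$, while $\|A_k-X\|$ decreases at rate at least $H/\sqrt{H^2+4D^2}>1/2$. The same holds for $Y$. So $(\widehat X,\widehat Y)$ is acceptable.
\end{proof}

A first consequence is that no rounding of~\eqref{lp} can avoid the factor $\sqrt w$.

\begin{corollary}
For every $w\ge2$ there is an instance with treewidth $w$ and $|V|,n=O(w^2)$ in which $p^*\ge\sqrt{2w}$, while~\eqref{lp} has value at most $4$.
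\end{corollary}

\begin{proof}
Take $D=w$, $I=J=\{1,\dots,w\}$ and $M(i,j)=(j-i)^2$. The $w\times w$ grid has treewidth $w$. For each integer $0\le s\le w/2$ take $(\lambda,\nu,\theta)=(-2s,2s,-s^2)$. This trip accepts $(X_i,Y_j)$ exactly when $j-i=s$.

Give each leaf $\mu$-value $2/w$, and spread each trip uniformly over its $w-s\ge w/2$ pairs. This solution has value $4$. On the other hand, $a$ row leaves and $b$ column leaves cover at most $ab$ trips. Covering all trips requires $ab\ge w/2$, and so $a+b\ge\sqrt{2w}$. By statement 2 of Lemma~\ref{monge}, other points do not help.
\end{proof}

\subsection{Ordered games}

\begin{definition}
A game is \emph{ordered} if its label sets are linearly ordered, every $f$ is strictly increasing, and each pair $(u,v)$ carries at most one constraint. A \emph{list assignment} gives each vertex a set $\cL(\cdot)$ of labels. It satisfies $(u,v,f)$ if $f(\cL(u))\cap\cL(v)\ne\emptyset$. Its \emph{load} is the larger of $\E|\cL(u)|$ and $\E|\cL(v)|$, for a random constraint.
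\end{definition}

We pass from unique games to shift games, and then to ordered games. The first step is the reduction of Khot, Kindler, Mossel and O'Donnell~\cite{KKMO}. We include it because we apply it with completeness $1/3$.

\begin{lemma}\label{shift}
For every $\sigma>0$ there is $q$ such that it is NP-hard to distinguish shift games over $\Z_q$ of value at least $1/18$ from those of value at most $\sigma$.
\end{lemma}

\begin{proof}
Choose $q\ge2$ with $2q^{-1/3}\le\sigma/2$, and take $\kappa,\tau$ from Theorem~\ref{moo}. Start from a unique game given by Theorem~\ref{kms} with $\eta<\sigma\tau^2/(8\kappa)$.

Each side of the new game consists of the pairs $(u,x)$, where $u$ is a left vertex and $x\in\Z_q^K$ has $x_1=0$. A labelling of the left side extends uniquely to functions $P_u:\Z_q^K\to\Z_q$ with $P_u(x+s\mathbf1)=P_u(x)+s$. A labelling of the right side gives functions $P'_u$ in the same way. Draw a right vertex $v$ from its marginal distribution, two independent constraints $(u,v,f)$ and $(u',v,f')$ at $v$, and $x,y$ as in Section 3. Require
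\[ P_u(x\circ f)=P'_{u'}(y\circ f'), \]
where $(x\circ f)_a=x_{f(a)}$. This is a shift constraint.

If a labelling $a$ has value at least $1/3$, put $P_u(x)=P'_u(x)=x_{a(u)}$. By Jensen's inequality, both drawn constraints hold with probability at least $1/9$. The requirement then holds with probability at least $1/2$.

Conversely, suppose that it holds with probability greater than $\sigma$. Let $g_v(x)$ be the probability that $P_u(x\circ f)=0$ for a random constraint at $v$, and define $g'_v$ from $P'$. These functions have mean $1/q$. By invariance under shifts and positive semidefiniteness,
\[ \sigma<q\,\E_v\St(g_v,g'_v)\le\tfrac q2\,\E_v\big[\St(g_v,g_v)+\St(g'_v,g'_v)\big]. \]
By symmetry we may assume $q\,\E_v\St(g_v,g_v)>\sigma$. Since $q\,\St(g_v,g_v)\le1$, this quantity exceeds $\sigma/2$ with probability at least $\sigma/2$. For each such $v$, Theorem~\ref{moo} gives a coordinate $a(v)$ of influence at least $\tau$ on $g_v$.

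By convexity, for a share at least $\tau/2$ of the constraints at $v$, the coordinate $f^{-1}(a(v))$ has influence at least $\tau/2$ on the indicator of $\{P_u=0\}$. For each $u$ there are at most $2\kappa/\tau$ coordinates of this influence. Label $u$ by a random one, if there is any. The expected value of the labelling is at least $\sigma\tau^2/(8\kappa)>\eta$.
\end{proof}

A shift becomes increasing when it is read over the integers (compare~\cite{OWZ}). The difficulty is that short lists must satisfy \emph{all} constraints, while Lemma~\ref{shift} provides only a share $1/18$. We give each constraint $m$ independent chances, so that lists grow linearly in $m$ and failures become exponentially rare. Right vertices are tuples of constraints, as in~\cite{KR}, which makes the failures cheap to repair.

\begin{lemma}\label{ordered}
There are an integer $L\ge2$ and a polynomial reduction from SAT to ordered games with label sets of constant size, such that:
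\begin{enumerate}
\item If the formula is satisfiable, some list assignment of load at most $L$ satisfies every constraint.
\item Otherwise, the value of the game is at most $L^{-28}/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $m$ so large that $c=\lfloor(18/17)^m\rfloor\ge8(2m+1)^{28}$. Put $L=2m+1$, and apply Lemma~\ref{shift} with $\sigma=1/(mc^2)$. Represent $\Z_q$ by $\{0,\dots,q-1\}$.

Draw right vertices $v_1,\dots,v_m$ independently from their marginal distribution. For $1\le i\le m$ and $1\le t\le c$, draw independently a constraint $e_{it}$ at $v_i$, with left vertex $u_{it}$ and shift $s_{it}$. Finally, draw a column index $t$ uniformly. The new constraint joins the left vertex $(t,u_{1t},\dots,u_{mt})$ to the right vertex given by the whole array $(e_{it})$.

The left labels are the pairs $(i,a)$ with $1\le i\le m$ and $0\le a<q$. The right labels are the pairs $(i,b)$ with $0\le b<2q$. Both sets are ordered lexicographically. The map of the constraint is
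\[ (i,a)\longmapsto(i,a+s_{it}), \]
with addition in the integers. It is strictly increasing and is determined by the two vertices. So the game is ordered. Its size is polynomial, because $m$ and $c$ are constants.

Suppose that a labelling $a$ of the shift game has value at least $1/18$. Give the left vertex the $m$ labels $(i,a(u_{it}))$. Give the array the $2m$ labels $(i,a(v_i))$ and $(i,a(v_i)+q)$. The constraint of column $t$ is satisfied whenever $a$ satisfies one of the independent constraints $e_{1t},\dots,e_{mt}$. It therefore fails with probability at most $(17/18)^m\le1/c$. For each failing column, add to the list of the array one label that satisfies its constraint. On average at most one label is added, which proves statement 1.

Now suppose that the shift game has value at most $\sigma$, and fix a labelling of the new game. Let $Z$ be the number of satisfied columns in a random array. The labelling has value $\E Z/c$. If columns $t\ne t'$ are both satisfied, the second components $a,a'$ of their left labels satisfy
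\[ a+s_{it}=a'+s_{it'}\quad\text{for some }i. \]
Fix $i$, and condition on all other rows of the array. Then $a$ depends only on $u_{it}$, so it is a labelling of the left side of the shift game. Given $v_i$, the residue of $a'+s_{it'}$ is independent of $e_{it}$, so it is a random labelling of the right side. The equality therefore has probability at most $\sigma$.

Summing over $i,t,t'$ gives $(\E Z)^2-\E Z\le\E[Z(Z-1)]\le mc^2\sigma=1$. Hence $\E Z\le2$, and the value is at most $2/c\le L^{-28}/4$.
\end{proof}

\subsection{General networks}

\begin{theorem}\label{hard}
Fix $\varepsilon\in(0,1)$ and put $\gamma=2^{(\log_2n)^{1-\varepsilon}}$. There is a deterministic quasi-polynomial reduction from SAT to instances of~\eqref{max}, on rectilinear networks without crossings and with $\alpha=1/2$, such that:
\begin{enumerate}
\item If the formula is satisfiable, some $p$ points cover all trips.
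\item Otherwise, $F(S)<1/\gamma$ for every $S\subseteq\cN$ with $|S|\le\gamma p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the $r$-th power of the game of Lemma~\ref{ordered}, where $r$ is chosen at the end, and put $\Lambda=L^r$. With the lexicographic order, the power is again an ordered game. If the formula is satisfiable, the products of the lists satisfy all constraints and have load at most $\Lambda$. Otherwise, Theorem~\ref{ds} bounds the value by $\Lambda^{-7}$.

\emph{Making copies.} Identify both label sets, in order, with initial segments of $\{1,\dots,K\}$, where $K$ is the size of the larger one. Let $n_0$ be $K$ times the number of vertices. Replace each vertex $z$, of marginal probability $P(z)$, by $\lceil n_0P(z)\rceil$ copies. Place each constraint between all copies of its two vertices, dividing its probability equally. Each side now has at most $2n_0$ vertices, which we number $0,1,2,\dots$

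\emph{The matrix.} Put $T=4K^2$. Label $a$ of the left vertex $u$ receives the index $i=Tu+a$, and label $b$ of the right vertex $v$ receives the index $j=Tv+b$. These indices form $I$ and $J$. Let $m_{uv}(a,b)=(b-f(a))^2$ if $(u,v)$ carries a constraint with map $f$, and let $m_{uv}=0$ otherwise. With $Q(x,y)=x^2-xy+y^2$, define
\[ M(i,j)=Q(i,j)-Q(a,b)+m_{uv}(a,b). \]
For $i<i'$ and $j<j'$, the expression in the Monge condition equals
\[ -(i'-i)(j'-j)+(a'-a)(b'-b)+\Delta, \]
where $\Delta$ is the contribution of the four terms $m$. If $u=u'$ and $v=v'$, the first two terms cancel, and $\Delta$ is either $0$ or $-2(f(a')-f(a))(b'-b)<0$. In all other cases $(i'-i)(j'-j)\ge T-K\ge3K^2$, the second term is at most $K^2$, and $\Delta\le2K^2$. So $M$ is Monge.

\emph{The trips.} For each constraint $(u_0,v_0,f)$ create a trip whose weight is the probability of the constraint, with
\[ \lambda=T(2u_0-v_0),\qquad\nu=T(2v_0-u_0),\qquad\theta=-Q(Tu_0,Tv_0). \]
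Expanding $Q$ gives
\[ M(i,j)-\lambda i-\nu j-\theta=Q(i-Tu_0,\,j-Tv_0)-Q(a,b)+m_{uv}(a,b). \]
If $(u,v)=(u_0,v_0)$, this equals $(b-f(a))^2$. Otherwise one of $|i-Tu_0|$ and $|j-Tv_0|$ is at least $3K^2$. The expression is then positive, because $Q(x,y)\ge\frac34\max\{x^2,y^2\}$ and $Q(a,b)\le K^2$.

Apply Lemma~\ref{monge} with $D=4n_0T$. Sets of leaves correspond to list assignments of the copies, and a set of leaves covers a trip exactly when its lists satisfy the constraint. Put $p=3\Lambda n_0$.

\emph{Satisfiable formulas.} Give each copy the list of its original vertex. This covers all trips, and the number of leaves used is at most
\[ \sum_z(n_0P(z)+1)|\cL(z)|\le2\Lambda n_0+n_0\le p. \]

\emph{Unsatisfiable formulas.} Let $|S|\le\Lambda p$. By Lemma~\ref{monge} we may assume that $S$ consists of leaves. Give each vertex of the power game the list of a uniformly random copy, independently. Then $F(S)$ is the probability that these lists satisfy a random constraint $(u,v,f)$. Moreover,
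\[ \E\big[|\cL(u)|+|\cL(v)|\big]\le|S|/n_0\le3\Lambda^2. \]
So the probability that one of the two lists has more than $\Lambda^3$ labels is at most $3/\Lambda$.

Now choose a random label from each nonempty list. A constraint satisfied by two lists of size at most $\Lambda^3$ is satisfied by these labels with probability at least $\Lambda^{-6}$. Since the game has value at most $\Lambda^{-7}$, such constraints have probability at most $1/\Lambda$. Therefore $F(S)\le4/\Lambda$.

\emph{The size.} For a formula of size $s$, both $n$ and the running time are at most $s^{O(r)}$. Take $r=\lceil(\log_2s)^{1/\varepsilon}\rceil$. Then $\log_2\gamma=O(r^{1-\varepsilon^2})$, whereas $\Lambda\ge2^r$. Thus $\Lambda>4\gamma$ for large $s$, and small formulas can be padded.
\end{proof}

\begin{corollary}\label{dich}
Assume that $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$, and fix $\beta_0\in(0,1]$. Let $\mathcal G$ be a minor-closed class of graphs. On networks whose graph belongs to $\mathcal G$, with $\alpha$ part of the input, consider problem~\eqref{min}, and problem~\eqref{max} restricted to instances with $\beta\ge\beta_0$.
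\begin{enumerate}
\item If $\mathcal G$ has bounded treewidth, these problems have randomized polynomial algorithms with ratios $O(\log^3n)$ and $O(\log^6n)$, respectively.
\item Otherwise, for every $\varepsilon\in(0,1)$, neither has a randomized polynomial algorithm with ratio $2^{\log^{1-\varepsilon}n}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case, a decomposition of bounded width can be found in linear time~\cite{Bo}, and Theorem~\ref{alg} applies.

A minor-closed class that excludes a planar graph has bounded treewidth~\cite{RS5}. So in the second case $\mathcal G$ contains all planar graphs. Apply Theorem~\ref{hard} with $\varepsilon/2$. An algorithm for~\eqref{min} with the stated ratio distinguishes the two cases by the size of its output. An algorithm for~\eqref{max} distinguishes them by the value of its output, which we evaluate after moving the points to leaves. Its guarantee is needed only for satisfiable formulas, where $\beta=1$. Polynomially many repetitions turn a guarantee in expectation into a test with bounded error. In either case SAT would have a randomized quasi-polynomial algorithm.
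\end{proof}

\section{Conclusions and further research}

With many transfer points and exact acceptance levels, trees and general plane networks behave very differently. Bounded treewidth gives polylogarithmic ratios, with or without convexity. Under the complexity assumption of Corollary~\ref{dich}, grids rule such ratios out.

Several gaps remain. On trees, the best ratio for~\eqref{min} lies between orders $\log n$ and $\log^3n$. The factor $\sqrt w$ has been shown necessary only for the relaxation~\eqref{lp}. The guarantee for~\eqref{max} weakens when $\beta$ is small. A polylogarithmic ratio for all $\beta$ would give one for the densest $p$-subgraph problem: if $A_k$ and $B_k$ lie on a segment network and $d_k=\alpha\|A_k-B_k\|$, then $(A_k,B_k)$ is the only acceptable pair. Finally, Theorem~\ref{hard} uses very small margins in travel time, so it does not apply when the levels may be exceeded by a fixed percentage.

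\begin{thebibliography}{99}

\bibitem{BK} {\sc A. Bhangale, S. Khot}. {\it UG-hardness to NP-hardness by losing half}. ECCC Report TR19-004 (2019).

\bibitem{Bo} {\sc H.L. Bodlaender}. {\it A linear-time algorithm for finding tree-decompositions of small treewidth}. SIAM Journal on Computing {\bf 25} (1996).

\bibitem{Ca} {\sc J.F. Campbell}. {\it Integer programming formulations of discrete hub location problems}. European Journal of Operational Research {\bf 72} (1994).

\bibitem{CO} {\sc H.-C. Chang, T. Ophelders}. {\it Planar emulators for Monge matrices}. Proceedings of CCCG (2020).

\bibitem{CHK} {\sc M. Charikar, M. Hajiaghayi, H. Karloff}. {\it Improved approximation algorithms for label cover problems}. Algorithmica {\bf 61} (2011).

\bibitem{CEGS} {\sc C. Chekuri, G. Even, A. Gupta, D. Segev}. {\it Set connectivity problems in undirected graphs and the directed Steiner network problem}. ACM Transactions on Algorithms {\bf 7} (2011).

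\bibitem{DOS} {\sc G. D'Angelo, M. Olsen, L. Severini}. {\it Coverage centrality maximization in undirected networks}. arXiv:1811.04331.

\bibitem{DS} {\sc I. Dinur, D. Steurer}. {\it Analytical approach to parallel repetition}. Proceedings of STOC (2014). Numbering as in arXiv:1305.1979.

\bibitem{GIK} {\sc D.R. Gaur, T. Ibaraki, R. Krishnamurti}. {\it Constant ratio approximation algorithms for the rectangle stabbing problem and the rectilinear partitioning problem}. Journal of Algorithms {\bf 43} (2002).

\bibitem{GPPR} {\sc C. Gavoille, D. Peleg, S. P\'erennes, R. Raz}. {\it Distance labeling in graphs}. Journal of Algorithms {\bf 53} (2004).

\bibitem{Ha} {\sc H. Hamacher, A. Liebers, A. Sch\"obel, D. Wagner, F. Wagner}. {\it Locating new stops in a railway network}. Electronic Notes in Theoretical Computer Science {\bf 50} (2001).

\bibitem{HS} {\sc R. Hassin, D. Segev}. {\it The set cover with pairs problem}. Proceedings of FSTTCS (2005).

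\bibitem{JJ} {\sc F. Jaehn, N. Jost}. {\it Approximation guarantees for hub covering problems}. arXiv:2503.02566.

\bibitem{KKMO} {\sc S. Khot, G. Kindler, E. Mossel, R. O'Donnell}. {\it Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?} SIAM Journal on Computing {\bf 37} (2007).

\bibitem{KMS} {\sc S. Khot, D. Minzer, M. Safra}. {\it Pseudorandom sets in Grassmann graph have near-perfect expansion}. Annals of Mathematics {\bf 198} (2023).

\bibitem{KR} {\sc S. Khot, O. Regev}. {\it Vertex cover might be hard to approximate to within $2-\varepsilon$}. Journal of Computer and System Sciences {\bf 74} (2008).

\bibitem{Kor} {\sc M.-C. K\"orner, J.A. Mesa, F. Perea, A. Sch\"obel, D. Scholz}. {\it A maximum trip covering location problem with an alternative mode of transportation on tree networks and segments}. TOP {\bf 22} (2014).

\bibitem{Kz} {\sc G. Kortsarz}. {\it On the hardness of approximating spanners}. Algorithmica {\bf 30} (2001).

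\bibitem{LT} {\sc R.J. Lipton, R.E. Tarjan}. {\it A separator theorem for planar graphs}. SIAM Journal on Applied Mathematics {\bf 36} (1979).

\bibitem{LMS13} {\sc M.C. L\'opez-de-los-Mozos, J.A. Mesa, A. Sch\"obel}. {\it Locating two transfer points on a network with a trip covering criterion and mixed distances}. arXiv:1311.4837.

\bibitem{LMS17} {\sc M.C. L\'opez-de-los-Mozos, J.A. Mesa, A. Sch\"obel}. {\it A general approach for the location of transfer points on a network with a trip covering criterion and mixed distances}. European Journal of Operational Research {\bf 260} (2017).

\bibitem{MOO} {\sc E. Mossel, R. O'Donnell, K. Oleszkiewicz}. {\it Noise stability of functions with low influences: invariance and optimality}. Annals of Mathematics {\bf 171} (2010).

\bibitem{OWZ} {\sc R. O'Donnell, Y. Wu, Y. Zhou}. {\it Hardness of Max-2Lin and Max-3Lin over integers, reals, and large cyclic groups}. Proceedings of CCC (2011).

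\bibitem{RS2} {\sc N. Robertson, P.D. Seymour}. {\it Graph minors. II. Algorithmic aspects of tree-width}. Journal of Algorithms {\bf 7} (1986).

\bibitem{RS5} {\sc N. Robertson, P.D. Seymour}. {\it Graph minors. V. Excluding a planar graph}. Journal of Combinatorial Theory, Series B {\bf 41} (1986).

\bibitem{Sch} {\sc A. Sch\"obel, H. Hamacher, A. Liebers, D. Wagner}. {\it The continuous stop location problem in public transportation networks}. Asia-Pacific Journal of Operational Research {\bf 26} (2009).

\bibitem{Vu} {\sc V.R. Vuchic}. {\it Rapid transit interstation spacings for maximum number of passengers}. Transportation Science {\bf 3} (1969).

\end{thebibliography}
\end{document}
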